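# Exact Convex Structured Controller Design for Well-Conditioned Closed Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear feedback design under arbitrary convex constraints on the gains, for discrete-time plants with invertible disturbance matrices. Dvijotham, Todorov and Fazel introduced a class of convex objectives for this problem and bounded the loss from using them in place of the $\mathcal H_2$ and $\mathcal H_\infty$ costs. We construct objectives in that class which lose nothing. With one scale parameter chosen suitably, they return the $\mathcal H_2$-optimal controller whenever the optimal closed-loop map has condition number at most $\sqrt3$. If $\sqrt3$ is replaced by any larger constant, it is NP-hard to approximate the optimum within $2^{(nN)^{1-\epsilon}}$, where $n$ is the state dimension and $N$ the horizon. The hardness result uses either controllers with bounded memory or a weight on the state trajectory. Both results are cases of one criterion for costs that are sums over singular values. It gives the threshold $(1+p)^{1/p}$ for the Schatten $p$-norm, covers risk-sensitive costs, and extends to time-invariant problems over an infinite horizon.

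## I. INTRODUCTION

Unconstrained linear-quadratic control is solved by a Riccati equation. Once the gains must be sparse, bounded or shared between subsystems, the problem is in general nonconvex. Stabilization with bounded gains is NP-hard [2], and recent preprints prove the same for unrestricted static output feedback [3], [4].

Existing guarantees are mainly of three kinds. The first imposes algebraic conditions on the constraints, such as quadratic invariance [5], [6] or sparsity invariance and its extensions [7], [8]. The second identifies problems without spurious local minima [9], [10]. The third admits all convex constraints and changes the objective [1], [11].

The starting point of this paper is the work of Dvijotham, Todorov and Fazel [1]. They observed that the inverse of the map from disturbances to states is affine in the gains and has a fixed determinant. Their main theorem states that every absolutely symmetric convex function of its singular values is convex in the gains. For the spectral norm they bounded the $\mathcal H_2$ suboptimality ratio by
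$$\frac{nN}{nN-1}\exp\Big(\frac{V_c-V_*}{2}\Big),$$
where $V_c$ and $V_*$ measure the spread of the singular values at the computed and the optimal controller. They gave a related bound for $\mathcal H_\infty$, and left open when objectives of this kind are good substitutes for the original costs.

We answer this question in terms of an interval $[a,b]$ containing the singular values of the optimal closed loop. For a cost $\sum_i\phi(\sigma_i)$ that satisfies the regularity and growth assumptions of Section II, the deciding inequality is
$$\max_{a\le s\le b}s\phi'(s)\le\min_{a\le s\le b}\big(s^2\phi'(s)\big)'.$$
If it holds, one explicit convex program recovers the optimal closed loop, for every convex constraint set, dimension and horizon (Theorem III.1). If it fails, no polynomial-time method achieves even the ratio $2^{(nN)^{1-\epsilon}}$, unless P = NP (Theorem III.2). For $\mathcal H_2$ the inequality is $b\le\sqrt3\,a$.

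The exactness theorem applies to the model of [1] as it stands, and also allows controller memory and a weight on the trajectory. The hardness theorem needs one of these two extensions, and either suffices. We do not claim that $\sqrt3$ is the best constant when both are excluded.

## II. PROBLEM FORMULATION

The plant is
$$x_1=D_0w_0,\qquad x_{t+1}=A_tx_t+B_tu_t+D_tw_t\quad(1\le t<N),$$
with $x_t,w_t\in\mathbb R^n$. As in [1], every $D_t$ is invertible. A controller is a family $K=\{K_{t,j}\}$ acting by $u_t=\sum_{j\le t}K_{t,j}x_j$. It is *static* if $K_{t,j}=0$ for $j<t$.

Let $m=nN$, and let $\mathbf x,\mathbf w\in\mathbb R^m$ be the stacked trajectories. Performance is measured on $\mathbf y=W\mathbf x$, where $W$ is a fixed invertible matrix. Write
$$\mathbf y=F(K)\mathbf w,\qquad G(K)=F(K)^{-1}.$$
The model of [1] is static feedback with $W=I$. Appendix A shows how $W$ represents quadratic control costs.

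Singular values $\sigma_i$ are listed in decreasing order, and $\operatorname{cond}F=\sigma_{\max}(F)/\sigma_{\min}(F)$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The mean of a function $f$ over the unit circle is $\int_{\mathbb T}f$.

Solving the dynamics for $w_t$ shows that $G(K)W$ is block lower triangular with diagonal blocks $D_t^{-1}$. This gives the two facts used in [1]:
$$G(K)\text{ is affine in }K,\qquad |\det F(K)|=\Delta:=|\det W|\prod_t|\det D_t|.\tag{1}$$

### A. Control Objective

Let $\mathcal C$ be a convex set of controllers and $R$ a finite convex penalty. The design problem is
$$\underset{K\in\mathcal C}{\text{Minimize}}\quad J(K)+R(K),\qquad J(K)=\sum_{i=1}^m\phi\big(\sigma_i(F(K))\big).\tag{2}$$
The choice $\phi(s)=s^2$ gives the $\mathcal H_2$ cost $q_2(K)=\|F(K)\|_F^2$. The $\mathcal H_\infty$ cost is $q_\infty(K)=\|F(K)\|$.

Fix $0<a<b$. We say that $K$ *lies in the window* if all singular values of $F(K)$ belong to $[a,b]$. Throughout, $\phi:(0,\infty)\to[0,\infty]$ is continuous and satisfies:

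1. $\phi$ is finite and real analytic near $[a,b]$.
2. $(s^2\phi'(s))'$ is not constant on $[a,b]$.
3. $\phi(s)\ge s^\nu$ for some $\nu>0$ and all large $s$.

Put $\alpha(s)=s\phi'(s)$ and $\beta(s)=(s^2\phi'(s))'$. The criterion is
$$\lambda:=\max_{[a,b]}\alpha\ \le\ \min_{[a,b]}\beta.\tag{3}$$

### B. A Class of Exact Convex Objectives

Let $H(r)=\phi(1/r)+\lambda\log r$ and $\mathcal I=[1/b,1/a]$. By (1), the logarithm changes the cost only by a constant:
$$\sum_iH\big(\sigma_i(G(K))\big)=J(K)-\lambda\log\Delta.\tag{4}$$
We keep $H$ on $\mathcal I$ and replace it elsewhere:
$$h(r)=\begin{cases}H(1/b),&0\le r\le1/b,\\ H(r),&r\in\mathcal I,\\ H(1/a)+H'(1/a)(r-1/a)+(r-1/a)^2,&r\ge1/a.\end{cases}$$
With $\Phi(X)=\sum_ih(\sigma_i(X))$, the proposed program is
$$\underset{K\in\mathcal C}{\text{Minimize}}\quad\Psi(K)=\Phi(G(K))+R(K).\tag{5}$$
For the $\mathcal H_2$ cost, $H(r)=r^{-2}+2b^2\log r$.

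## III. MAIN TECHNICAL RESULTS

### A. PROOF OF CONVEXITY AND EXACTNESS

We use the following theorem of Lewis [12]. Suppose that $f$ is convex, differentiable, and invariant under permutations and sign changes of its arguments. Then $f\circ\sigma$ is convex and differentiable on real or complex matrices. Its gradient at $U\operatorname{diag}(r)V^*$ is $U\operatorname{diag}(\nabla f(r))V^*$.

**Theorem III.1.** *Assume (3). Then (5) is a convex program. Suppose that $K^*$ is a global or local minimizer of (2) that lies in the window.*

*(i) The minimizers of (5) are exactly the $K\in\mathcal C$ with $F(K)=F(K^*)$ and $R(K)=R(K^*)$.*

*(ii) There are constants $C\ge1$ and $\omega\ge2$, depending only on $\phi,a,b$, with the following property. If $K\in\mathcal C$ and $\Psi(K)\le\min_{\mathcal C}\Psi+\varepsilon$, where $\varepsilon\le(Cm)^{-\omega}$, then*
$$J(K)+R(K)\le J(K^*)+R(K^*)+Cm^3\varepsilon^{2/\omega}.$$

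*Proof.* **Convexity.** For $r\in\mathcal I$ and $s=1/r$, differentiation and (3) give
$$rH'(r)=\lambda-\alpha(s)\ge0,\qquad r^2H''(r)=\beta(s)-\lambda\ge0.$$
So $H'$ is nonnegative and nondecreasing on $\mathcal I$. It vanishes where $\alpha$ attains its maximum, and therefore $H'(1/b)=0$. It follows that $r\mapsto h(|r|)$ is convex and continuously differentiable. By Lewis's theorem and (1), the program (5) is convex.

**Contact at $K^*$.** On a fixed neighborhood of $\mathcal I$ we have
$$|H(r)-h(r)|\le C_0\operatorname{dist}(r,\mathcal I)^2.\tag{6}$$
Singular values are Lipschitz functions of the matrix. Hence (4) and (6) give, as $K\to K^*$,
$$\Phi(G(K))=J(K)-\lambda\log\Delta+O(\|K-K^*\|^2).\tag{7}$$
Now fix any $K\in\mathcal C$, and write $G=G(K)$ and $G_*=G(K^*)$. Apply local optimality along the segment from $K^*$ to $K$. By (7) and the convexity of $R$,
$$\langle\nabla\Phi(G_*),G-G_*\rangle+R(K)-R(K^*)\ge0.\tag{8}$$

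Let $r_i=\sigma_i(G)$ and $r_i^*=\sigma_i(G_*)$. The numbers $h'(r_i^*)$ are nonnegative and nonincreasing in $i$, so they are the singular values of $\nabla\Phi(G_*)$. Von Neumann's trace inequality gives
$$\langle\nabla\Phi(G_*),G\rangle\le\sum_ih'(r_i^*)r_i,$$
with equality when $G=G_*$. Combining this with (8), we obtain
$$\Psi(K)-\Psi(K^*)\ge\sum_i\mathcal D(r_i,r_i^*),\tag{9}$$
where $\mathcal D(r,r^*)=h(r)-h(r^*)-h'(r^*)(r-r^*)\ge0$. In particular, $K^*$ minimizes (5).

**Growth to the right.** There are $c>0$ and $\omega\ge2$ such that
$$\mathcal D(r^*+\delta,r^*)=\int_{r^*}^{r^*+\delta}(r^*+\delta-r)h''(r)\,dr\ge c\delta^\omega\qquad(r^*\in\mathcal I,\ 0\le\delta\le1).\tag{10}$$
Indeed, $H''$ is analytic near $\mathcal I$ and is not identically zero there, while $h''=2$ beyond $1/a$. So there are a finite nonempty set $\mathcal Z$ and constants $c'>0$, $\omega\ge2$ such that $h''(r)\ge c'\operatorname{dist}(r,\mathcal Z)^{\omega-2}$ almost everywhere on $[1/b,1/a+1]$. In the first half of the interval of integration, the points at distance at least $\delta/(8|\mathcal Z|)$ from $\mathcal Z$ have measure at least $\delta/4$. This proves (10). The integral also shows that $\mathcal D(r^*+\delta,r^*)$ is strictly increasing for $\delta\ge0$.

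**Part (i).** Let $K$ minimize (5). By (9) and (10), $r_i\le r_i^*$ for all $i$. By (1), $\prod_ir_i=\prod_ir_i^*$. Hence $r_i=r_i^*$ for all $i$. The midpoint of $K$ and $K^*$ is also a minimizer, so
$$\|G\|_F=\|G_*\|_F=\|(G+G_*)/2\|_F.$$
The parallelogram identity gives $G=G_*$, and then $R(K)=R(K^*)$. The converse is immediate.

**Part (ii).** Put $\delta=(\varepsilon/c)^{1/\omega}$, which is at most $1$ if $C$ is large. By (9) and (10),
$$r_i\le r_i^*+\delta\le(1+b\delta)r_i^*\quad\text{for all }i.$$
Equality of the products then gives $r_i\ge(1+b\delta)^{-m}r_i^*\ge(1-mb\delta)r_i^*$. Thus $|r_i-r_i^*|\le mb\delta/a$. For large $C$, every $r_i$ lies in the neighborhood where (6) holds. By (4) and (6),
$$J(K)+R(K)-J(K^*)-R(K^*)\le\varepsilon+C_0m(mb\delta/a)^2\le Cm^3\varepsilon^{2/\omega}.\qquad\blacksquare$$

### B. LOWER BOUNDS ON SUBOPTIMALITY

In complexity statements the data are rational and are listed for every time step, so the input has length at least $m$. The function $\phi$ and the window are fixed.

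We use a theorem of Austrin, Guruswami and Håstad [13]. Fix $k\ge1$ and consider CNF formulas with $2k+1$ literals per clause. Call a formula *$k$-satisfiable* if some assignment makes at least $k$ literals true in every clause. It is NP-hard to distinguish $k$-satisfiable formulas from unsatisfiable ones.

**Theorem III.2.** *Suppose that (3) fails, and fix $0<\epsilon<1$. Consider instances with $R=0$ and $\mathcal C$ a nonempty rational polytope. Assume the promise that the minimum in (2) is attained and that every minimizer lies in the window. If a polynomial-time algorithm returns, on all such instances, a $K\in\mathcal C$ with*
$$J(K)\le2^{m^{1-\epsilon}}\min_{\mathcal C}J,$$
*then P = NP. This holds within each of the following classes:*

*(a) the plant is $x_{t+1}=u_t+dw_t$ for a constant $d$, the weight is $W=I$, and the controllers are diagonal and time-invariant, with memory bounded by a constant;*

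*(b) the plant is time-invariant, $W$ is block bidiagonal, and the controllers are static and time-invariant.*

*With $q_\infty$ in place of $J$, the same conclusions hold for every window with $a<b$.*

*Proof.* We treat class (a). Appendix B transfers the construction to class (b).

**Scalar loops.** Let $g(z)=1+g_1z+\dots+g_\ell z^\ell$ be a real polynomial, and let $T_N(g)$ be the $N\times N$ lower triangular Toeplitz matrix of its coefficients. Consider the scalar loop
$$x_{t+1}=u_t+dw_t,\qquad u_t=-\sum_{j=1}^{\ell}g_jx_{t+1-j},$$
with $x_t=0$ for $t\le0$. Its closed-loop map is $d\,T_N(g)^{-1}$, and its cost per time step is
$$j_N(g)=\frac1N\sum_i\phi\big(d/\sigma_i(T_N(g))\big).$$

Call $g$ *interior* if it has no zeros in the closed unit disk and $a<d/|g|<b$ on the circle. We have $\|T_N(g)\|\le\max_{\mathbb T}|g|$ and $T_N(g)^{-1}=T_N(1/g)$. So the singular values of an interior loop lie in a compact subset of $(a,b)$ that does not depend on $N$.

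Theorems C.2 and C.3 in the Appendix provide a rational $d\in(a,b)$, polynomials $g,v,f_+,f_-$ with rational coefficients, and constants $\mu,\tau_0,c>0$ and $\rho>1$. For all large $N$ they have the following properties.

* **(G1)** For $|\tau|\le1$, the polynomial $g+\tau v$ is interior and $\partial_\tau^2j_N(g+\tau v)\le-\mu$.
* **(G2)** Both $f_+$ and $f_-$ are interior. For $|\tau|\le\tau_0$, the polynomial $f_\tau=\frac{1+\tau}2f_++\frac{1-\tau}2f_-$ has a zero in the open unit disk, and $\|d\,T_N(f_\tau)^{-1}\|\ge c\rho^N$.

These objects depend only on $\phi,a,b$.

**A block whose cost is least at $\tau=\pm1$.** Define the even functions
$$\psi_1(\tau)=j_N(g+\tau v)+j_N(g-\tau v),\qquad\psi_2(\tau)=j_N(f_\tau)+j_N(f_{-\tau}).$$
By (G1), $\psi_1(\tau)+\mu\tau^2$ is concave. Therefore, on $[-1,1]$,
$$\psi_1(\tau)\ge\psi_1(1)+\mu(1-\tau^2)\ge\psi_1(1)+\mu(1-|\tau|).$$
There is also a constant $C_1$, independent of $N$, with
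$$\psi_2(\tau)\ge\psi_2(1)-C_1(1-|\tau|).$$
Near $\pm1$ this follows from Theorem C.1 and Cauchy's estimate. Away from $\pm1$ it follows from $\psi_2\ge0$ and $\psi_2(1)\le2\max_{[a,b]}\phi$.

Fix an integer $L>C_1/\mu$. A *block* with parameter $\tau$ consists of $2L+2$ decoupled loops: $L$ copies of each of $g\pm\tau v$, and one copy of each of $f_{\pm\tau}$. Its cost is $N\psi(\tau)$, where $\psi=L\psi_1+\psi_2$. The two inequalities above give
$$\psi(\tau)>\psi(1)=\psi(-1)\qquad(|\tau|<1).\tag{11}$$

**The reduction.** Choose $k$ with $(2k+1)\tau_0\ge1$. Given a formula, take one block for each variable, with parameter $\tau_i\in[-1,1]$. Give the two literals of that variable the values $\tau_i$ and $-\tau_i$. Require the values in each clause to sum to at least $-1$.

The gains are an injective affine function of $(\tau_i)$, so these constraints define a rational polytope $\mathcal C$. It is nonempty because $\tau=0$ is feasible. The dimension $n$ is a constant multiple of the number of variables. Set $N=n^{\lceil1/\epsilon\rceil}$, so that $m^{1-\epsilon}\le N^{1-\epsilon^2}$. We may assume that $n$ is large.

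Suppose that the formula is $k$-satisfiable. Then some sign vector is feasible. By (11), the minimizers are exactly the feasible sign vectors. At a sign vector all loops are interior, so the promise holds. The algorithm therefore returns a feasible point with
$$J\le2^{N^{1-\epsilon^2}}\,m\max_{[a,b]}\phi<(c\rho^N)^\nu.$$
By (G2) and the growth assumption on $\phi$, this point has $|\tau_i|>\tau_0$ for every $i$. Its signs satisfy the formula, since a clause with only negative values would have sum less than $-(2k+1)\tau_0\le-1$.

Now run the algorithm on an arbitrary formula for its polynomial time bound. Accept if it returns a feasible point whose signs satisfy the formula. This accepts every $k$-satisfiable formula and no unsatisfiable one, so P = NP.

**The $\mathcal H_\infty$ cost.** Theorem C.3 applies to every window and every rational $d\in(a,b)$. Use only the loop $f_{\tau_i}$ for each variable. By convexity of the norm, $\|G\|\le1/a$ on the whole parameter cube. If a sign vector is feasible, every minimizer of $q_\infty$ also has $\|F\|\le b$, and so lies in the window. The returned point has $q_\infty\le2^{N^{1-\epsilon^2}}b<c\rho^N$, and the argument ends as before. $\blacksquare$

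### C. INTERPRETATION OF THE THRESHOLD

For $\phi(s)=s^p$ with $p>0$, we have $\alpha=ps^p$ and $\beta=p(p+1)s^p$. So (3) becomes
$$b/a\le\kappa_p:=(1+p)^{1/p}.$$

| Cost of $F(K)$ | Threshold for $b/a$ |
|---|---|
| Nuclear norm | $2$ |
| $\mathcal H_2$ | $\sqrt3$ |
| Schatten $p$-norm | $(1+p)^{1/p}$ |
| $\mathcal H_\infty$ | $1$ |

For standard Gaussian $\mathbf w$, the risk-sensitive cost $2\log\mathrm E\exp(\|\mathbf y\|^2/(2\gamma^2))$ corresponds to $\phi(s)=-\log(1-s^2/\gamma^2)$, with $\phi=\infty$ for $s\ge\gamma$. For $b<\gamma$, the criterion reads
$$\frac{b^2}{\gamma^2-b^2}\le\frac{a^2(3\gamma^2-a^2)}{(\gamma^2-a^2)^2}.$$

The hypothesis of Theorem III.1 is strong, but it concerns only the optimal controller. The plant may be unstable, and $\mathcal C$ may contain other local minima and controllers of arbitrarily large cost. For static feedback with $W=I$ and $D_t=I$, the bound $\max_t\|A_t+B_tK^*_{t,t}\|\le2-\sqrt3$ implies $\operatorname{cond}F(K^*)\le\sqrt3$.

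In the model of [1], a somewhat smaller constant gives a test that involves only the computed controller.

**Theorem III.3.** *Let $W=I$, $\phi(s)=s^2$ and $b\le\sqrt3\,a$, and let $\mathcal C$ consist of static controllers. Suppose that $K$ solves (5) and lies in the window. If $\kappa=\operatorname{cond}F(K)$ satisfies $\kappa^3\le\kappa^2+1$, which holds for $\kappa\le1.46$, then $K$ is a global minimizer of (2).*

*Proof.* Let $K'\in\mathcal C$, and use primes for the corresponding matrices. Put $E=G-G'$, $U=EF$ and $V=EF'$. Then $F'=F+FV$ and $V-U=VU$.

The derivative of $q_2$ at $K$ in the direction $K'-K$ is $2\operatorname{tr}(F^TFU)$. The expansion (7) holds at every controller in the window. Optimality in (5) therefore gives $2\operatorname{tr}(F^TFU)+R(K')-R(K)\ge0$. Hence
$$(q_2+R)(K')-(q_2+R)(K)\ge\|FV\|_F^2+2\operatorname{tr}(F^TFVU).$$

Let $s_-$ and $s_+$ be the extreme singular values of $F$. The matrix $VU$ is strictly block lower triangular, so it has trace zero. We may thus replace $F^TF$ in the last term by
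$$F^TF-s_-s_+I=(F^T-s_-s_+G)F.$$
The singular value decomposition shows that $\|F^T-s_-s_+G\|\le s_+-s_-$. So the cost difference is at least
$$s_-\|FV\|_F\big(\|V\|_F-2(\kappa-1)\|U\|_F\big).\tag{12}$$

Let $\Sigma_t$ and $\Sigma_t'$ be the diagonal blocks of $FF^T$ and $F'F'^T$, and let $\Omega_t=D_{t-1}D_{t-1}^T$. Then $\Sigma_t'\succeq\Omega_t$ and $(G^TG)_{tt}\succeq\Omega_t^{-1}$. Take diagonal blocks in the inequality $FF^T+s_-^2s_+^2G^TG\preceq(s_-^2+s_+^2)I$. With $\theta=(\kappa+\kappa^{-1})/2$, this gives
$$\Sigma_t\preceq(s_-^2+s_+^2)I-s_-^2s_+^2\Omega_t^{-1}\preceq\theta^2\Omega_t\preceq\theta^2\Sigma_t'.$$
The middle step is the AM–GM inequality, as in the usual proof of Kantorovich's inequality.

For static controllers, $E$ is supported on the first block subdiagonal, so $E^TE$ is block diagonal. It follows that $\|U\|_F\le\theta\|V\|_F$. Thus (12) is nonnegative when $2(\kappa-1)\theta\le1$, which is the condition $\kappa^3\le\kappa^2+1$. $\blacksquare$

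## IV. ALGORITHMS AND COMPUTATION

For $\phi(s)=s^p$, a bound on the condition number can replace knowledge of the window.

**Theorem IV.1.** *Let $\phi(s)=s^p$ and $1<\kappa<\kappa_p$. Suppose that some global minimizer $K^*$ of (2) has $\operatorname{cond}F(K^*)\le\kappa$. Consider the windows $[b_j/\kappa_p,b_j]$ with*
$$b_j=\Delta^{1/m}(\kappa_p/\kappa)^j,\qquad1\le j\le\Big\lceil\frac{\log\kappa}{\log(\kappa_p/\kappa)}\Big\rceil.$$
*For at least one of them, (5) has a solution and all its solutions are global minimizers of (2).*

*Suppose also that $p$ and $\kappa$ are fixed rationals, $R=0$, and $\mathcal C$ is a rational polytope. Then a feasible controller with cost at most $J(K^*)+\varepsilon$ can be computed in time polynomial in the input length and $\log(1/\varepsilon)$.*

*Proof.* Let $s_\pm$ be the extreme singular values of $F(K^*)$. The geometric mean of all its singular values is $\Delta^{1/m}$, so $\Delta^{1/m}\le s_+\le\kappa\Delta^{1/m}$. Take the first $j\ge1$ with $b_j\ge s_+$. It lies in the stated range, and
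$$b_j\le(\kappa_p/\kappa)s_+\le\kappa_ps_-.$$
So $K^*$ lies in this window, and Theorem III.1(i) applies.

Each objective is convex, is Lipschitz on bounded sets, and can be evaluated to any number of bits in polynomial time. The ellipsoid method [14] therefore minimizes it over a rational polytope in time polynomial in the input length and the number of bits of accuracy. By homogeneity, Theorem III.1(ii) holds with the same constants for all these windows, once costs are measured in units of $b_j^p$. Polynomially many bits thus suffice. Evaluate $J$ to sufficient accuracy at the candidates and return the best. $\blacksquare$

The number of programs does not depend on $n$ or $N$. For $\mathcal H_2$, one program covers $\kappa=3^{1/4}$, three cover $\kappa=1.5$, and 29 cover $\kappa=1.7$. The function $\Phi$ is continuously differentiable, and one singular value decomposition gives its value and gradient.

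## V. AN EXAMPLE

Take $n=N=2$, $A_1=0$, and identity matrices for $B_1$, $D_0$, $D_1$ and $W$. Let the gain be $\operatorname{diag}(k_1,k_2)$, subject to $k_1+2k_2=1$. Then $q_2=4+k_1^2+k_2^2$. The optimum is $(1/5,2/5)$, and there $\operatorname{cond}F<1.49$. Theorem IV.1 recovers this controller.

The $\mathcal H_2$ surrogate of [1] is $\|G\|$, which here is a strictly increasing function of $\max_i|k_i|$. It returns $(1/3,1/3)$. So that surrogate can miss the optimum within the range where (5) is exact.

## VI. GENERALIZATION TO AN INFINITE HORIZON

Let the plant be time-invariant, and let $u_t=\sum_{j=1}^\ell K_jx_{t+1-j}$. Let $W(z)$ be a real polynomial matrix that is invertible on the closed unit disk. Put
$$G_K(z)=D^{-1}\Big(I-zA-B\sum_{j=1}^\ell K_jz^j\Big)W(z)^{-1}.$$
The controller is stabilizing exactly when $\det G_K$ has no zero in the closed disk. For such $K$, define
$$\bar J(K)=\int_{\mathbb T}\sum_i\phi\big(1/\sigma_i(G_K)\big),$$
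and set $\bar J=\infty$ otherwise. A controller *lies in the window* if it is stabilizing and the singular values of $G_K^{-1}$ belong to $[a,b]$ everywhere on the circle.

**Theorem VI.1.** *(i) Assume (3). Let $K^*$ be a local minimizer of $\bar J+R$ on $\mathcal C$ that lies in the window. Then the minimizers on $\mathcal C$ of the convex function $\int_{\mathbb T}\Phi(G_K)+R(K)$ are exactly the feasible $K$ with $G_K=G_{K^*}$ and $R(K)=R(K^*)$. In particular, they are stabilizing, although no stability constraint is imposed.*

*(ii) If (3) fails, it is NP-hard to find any stabilizing controller in a rational polytope. This holds even under the promise that $\bar J$ attains its minimum there and that every minimizer lies in the window.*

*Proof.* (i) The matrix $G_K(0)$ does not depend on $K$. Jensen's formula gives
$$\int_{\mathbb T}\log|\det G_K|\ge\log|\det G_K(0)|,\tag{13}$$
with equality for stabilizing $K$. The stabilizing set is open, so the integrated forms of (4) and (7) hold near $K^*$. The integrated forms of (8) and (9) follow for every $K\in\mathcal C$. Thus $K^*$ is a minimizer.

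For any other minimizer $K$, continuity and (10) give $\sigma_i(G_K)\le\sigma_i(G_{K^*})$ everywhere on the circle. By (13), all these inequalities are equalities. The midpoint argument of Theorem III.1, applied at each frequency, gives $G_K=G_{K^*}$, and then $R(K)=R(K^*)$.

(ii) Use the instances of Theorem III.2(a). Inequality (11) used only strict concavity, a Lipschitz bound near $\pm1$, and nonnegativity of the cost. By Theorem C.1, these also hold for the infinite-horizon costs. So the promise holds for every $k$-satisfiable formula. By (G2), a stabilizing feasible controller has $|\tau_i|>\tau_0$ for all $i$, and its signs satisfy the formula. $\blacksquare$

## VII. Discussion and Related Work

The closest work is [1]. The affine inverse, the use of its fixed determinant, and the appeal to Lewis's theorem all come from there, and (5) belongs to the class of programs introduced there. In [1], the determinant enters through AM–GM bounds on the cost. Here it is used twice. Adding its logarithm makes the true cost agree with a convex function throughout the window. Its constancy then shows that this function has no minimizers with a different closed loop.

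Quadratic invariance [5], [6] gives exact convex formulations with no assumption on conditioning, but only for special constraint sets. Sparsity invariance [7] gives convex restrictions that are sometimes exact, and Lee [8] characterizes when the usual changes of variables keep a linear gain constraint convex. Furieri and Kamgarpour [9] prove global optimality of stationary points for further classes. Feng and Lavaei [10] show that sufficiently strong damping makes a continuous-time decentralized problem convex on bounded regions. Theorem III.1 is close in spirit to that last result, but its condition is explicit and involves only the optimal controller.

The hardness results in [2]–[4] concern stabilization, with no promise on the singular values of the optimal closed loop. Theorem III.2 shows that hardness begins exactly where the hypothesis of Theorem III.1 ends. We know of no earlier result that establishes the criterion (3) or the thresholds $\kappa_p$ for this problem.

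Several tools in the proofs are classical. Adding a conserved quantity in order to gain convexity is the idea of the translation method in the theory of composites [15]. Appendix C uses outer functions, and the fact that a bounded harmonic function can have an unbounded conjugate [16]. Encoding truth values by separated ranges of a gain is a familiar device, used for example in [4].

## VIII. CONCLUSION

For the costs of Section II, inequality (3) separates two regimes. When it holds, an optimal controller that lies in the window is found by a convex program under arbitrary convex constraints. When it fails, and memory or a trajectory weight is allowed, even very coarse approximation is NP-hard. Our lower bounds use general polyhedral constraints. The best thresholds remain open for pure sparsity constraints, and for static feedback with $W=I$.

## APPENDIX

### A. Quadratic Control Costs

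Consider the cost $\mathrm E\sum_t(x_t^TQ_tx_t+u_t^TS_tu_t)$ under standard white noise. Assume that $Q_t\succeq0$, $S_t\succ0$, and $B_t$ has full column rank. Let $P_t$ and $K_t^\circ$ be the Riccati matrices and the optimal unconstrained gains. By the standard completion of squares, the cost of any causal controller is a constant plus
$$\sum_t\mathrm E\,(u_t-K_t^\circ x_t)^T\Gamma_t(u_t-K_t^\circ x_t),\qquad\Gamma_t=S_t+B_t^TP_{t+1}B_t.$$
Choose invertible matrices $M_t$ with $B_t^TM_t^TM_tB_t=\Gamma_t$, and any invertible $M_0$. Define $W$ by $y_1=M_0x_1$ and
$$y_{t+1}=M_t\big(x_{t+1}-(A_t+B_tK_t^\circ)x_t\big)=M_tB_t(u_t-K_t^\circ x_t)+M_tD_tw_t.$$
The last two terms are uncorrelated. So $\|F(K)\|_F^2$ differs from the given cost by a constant, and no limiting argument is needed.

### B. Realization by Static Feedback

This section completes the proof of Theorem III.2 for class (b). Let $\ell\ge2$ bound the degrees of all polynomials used, and let $\eta>0$ be a small rational. Replace the loop with polynomial $g$ by the system
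$$x^1_{t+1}=u_t+dw^1_t,\qquad x^j_{t+1}=x^{j-1}_t+\eta dw^j_t\quad(2\le j\le\ell),\qquad u_t=-\sum_jg_jx^j_t.$$
Its feedback is static and its disturbance matrix is invertible. Define the block bidiagonal weight by $y_t^1=x_t^1$ and $y_t^j=(x_t^j-x_{t-1}^{j-1})/\eta$ for $j\ge2$, with $x_0=0$.

Let $Z$ be the $N\times N$ lower shift. Then $\mathbf x^j=Z^{j-1}\mathbf y^1+\eta\sum_{i=2}^jZ^{j-i}\mathbf y^i$. After a permutation of coordinates,
$$d\,G=\begin{pmatrix}T_N(g)&\eta X_N(g)\\0&I\end{pmatrix},\qquad X_N(g)=\Big(\sum_{j\ge i}g_jZ^{j-i+1}\Big)_{i=2}^{\ell}.$$
The matrix $X_N(g)$ is linear in $g_1,\dots,g_\ell$, and its norm is bounded independently of $N$. At $\eta=0$, the additional singular values of $G^{-1}$ equal $d\in(a,b)$. They add the constant $(\ell-1)\phi(d)$ to the cost per step.

For a small fixed $\eta$, the following statements hold uniformly in $N$.

* The interior loops in (G1) and (G2) remain strictly inside the window.
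* The contour integral in the proof of Theorem C.1, formed with $d\,G$ in place of $T_N$, differs from its value at $\eta=0$ by $O(\eta)$. By Cauchy's estimates, (G1) persists with $\mu/2$, and so does the Lipschitz bound for $\psi_2$ near $\pm1$.
* The matrix $G^{-1}$ contains $d\,T_N(g)^{-1}$ as a block, so the lower bound in (G2) persists.

Choose $L$ after fixing $\eta$. The rest of the proof is unchanged, including the case of $q_\infty$. For $\phi(s)=s^2$, the cost of these instances is $md^2+\mathrm E\sum_t\|u_t\|^2$, so they are minimum-energy control problems.

### C. Proofs

We use the notation of Theorem III.2. The Avram–Parter theorem [17] states that, for a bounded symbol $g$ and a continuous compactly supported function $f$,
$$\frac1N\sum_if\big(\sigma_i(T_N(g))\big)\longrightarrow\int_{\mathbb T}f(|g|).$$

**Theorem C.1.** *Let $g$ be interior, and let $v$ be a real polynomial with $v(0)=0$. There is a complex disk about $0$, independent of $N$, to which the functions $\tau\mapsto j_N(g+\tau v)$ extend holomorphically with a common bound. They converge locally uniformly there, together with all derivatives. For real $\tau$, the limit is*
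$$j_\infty(g+\tau v)=\int_{\mathbb T}\phi\big(d/|g+\tau v|\big).$$

*Proof.* The function $\chi(\zeta)=\phi(d\zeta^{-1/2})$ extends holomorphically to a neighborhood of $[d^2/b^2,d^2/a^2]$. Fix a contour around this interval within that neighborhood.

Put $Y_N(\tau)=T_N(g+\tau v)^TT_N(g+\tau v)$, using the transpose also for complex $\tau$. The matrix $Y_N(0)$ is real symmetric, with spectrum in the interval. Also $\|Y_N(\tau)-Y_N(0)\|=O(|\tau|)$ uniformly in $N$. So for $\tau$ in a small fixed disk, the resolvent of $Y_N(\tau)$ is uniformly bounded on the contour. The required extension is
$$\frac1{2\pi iN}\oint\chi(\zeta)\operatorname{tr}\big[(\zeta I-Y_N(\tau))^{-1}\big]\,d\zeta.$$

Shrink the disk so that $g+\tau v$ is interior for all real $\tau$ in it. The Avram–Parter theorem gives the stated limit at these points. Vitali's theorem gives the remaining claims. $\blacksquare$

**Theorem C.2.** *If (3) fails, there are a rational $d\in(a,b)$ and polynomials $g,v$ with rational coefficients such that (G1) holds for all large $N$. The disk in Theorem C.1 can be taken to contain $|\tau|\le2$.*

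*Proof.* The set of $(s_1,s_2)\in(a,b)^2$ with $\beta(s_1)<\alpha(s_2)$ is open and nonempty. Choose a pair in it for which $d=\sqrt{s_1s_2}$ is rational.

On the circle, write $s=d/|g|$ and $v/g=\xi=\xi_1+i\xi_2$. At $\tau=0$, the first two derivatives of $|1+\tau\xi|$ are $\xi_1$ and $\xi_2^2$. Therefore
$$\partial_\tau^2j_\infty(g+\tau v)\big|_{\tau=0}=\mathcal Q(s,\xi):=\int_{\mathbb T}\big(\beta(s)\xi_1^2-\alpha(s)\xi_2^2\big).\tag{14}$$
We first find functions $s$ and $\xi$ with $\mathcal Q(s,\xi)<0$.

**The direction.** For $0<r<1$, let $\xi(z)=z(1+rz^4)^{-1/2}$. This function is analytic near the closed disk, has real coefficients, and vanishes at $0$. At $z=e^{i\vartheta}$,
$$\xi^2=\frac{(1+r)\cos2\vartheta+i(1-r)\sin2\vartheta}{|1+rz^4|^2}.$$
Thus $\xi_1^2\ge\xi_2^2$ exactly when $\cos2\vartheta\ge0$. Since $\int_{\mathbb T}|1+rz^4|^{-2}=(1-r^2)^{-1}$, we have
$$\int_{\mathbb T}\min(\xi_1^2,\xi_2^2)\le\frac12\int_{\mathbb T}|\operatorname{Im}\xi^2|\le\frac12.$$
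On the other hand, $\int_{\mathbb T}\xi^2=\xi(0)^2=0$, and so
$$\int_{\mathbb T}\xi_1^2=\int_{\mathbb T}\xi_2^2=\Pi(r):=\frac12\int_{\mathbb T}|1+rz^4|^{-1}.$$
By Fatou's lemma, $\Pi(r)\to\infty$ as $r\to1$.

**The modulus.** Let $s=s_1$ where $\cos2\vartheta\ge0$, and $s=s_2$ elsewhere. At every point, the integrand in (14) differs from $\beta(s_1)\xi_1^2-\alpha(s_2)\xi_2^2$ by at most $C_2\min(\xi_1^2,\xi_2^2)$, where
$$C_2=|\alpha(s_1)-\alpha(s_2)|+|\beta(s_1)-\beta(s_2)|.$$
Hence
$$\mathcal Q(s,\xi)\le\big(\beta(s_1)-\alpha(s_2)\big)\Pi(r)+C_2/2.$$
Fix $r$ so close to $1$ that the right side is negative.

**Passing to polynomials.** The function $\log(d/s)$ is even in $\vartheta$ and has mean zero. Its Fejér means are therefore of the form $\operatorname{Re}\Lambda$, where $\Lambda$ is a real polynomial with $\Lambda(0)=0$. They stay between the two values of $\log(d/s)$ and converge to it almost everywhere.

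Take $g=\exp\Lambda$ for a mean of high order. Then $g(0)=1$, the function $g$ has no zeros, and $a<d/|g|<b$ on the circle. By bounded convergence, $\mathcal Q(d/|g|,\xi)<0$. Put $v=g\xi$. Truncate the Taylor series of $g$ and $v$ and round their coefficients to rationals, keeping $g(0)=1$ and $v(0)=0$. If the approximation is close enough on the closed disk, then $g$ is interior and (14) is still negative.

Finally, multiply $v$ by a small positive rational. We can thereby ensure that the disk of Theorem C.1 contains $|\tau|\le2$, that $g+\tau v$ is interior on $[-1,1]$, and that $\partial_\tau^2j_\infty(g+\tau v)\le-2\mu$ there for some $\mu>0$. Convergence of the second derivatives gives (G1). $\blacksquare$

**Theorem C.3.** *For every $d\in(a,b)$ there are polynomials $f_\pm$ with rational coefficients such that (G2) holds for all large $N$.*

*Proof.* In the open unit disk, $|\operatorname{Re}\arctan z|<\pi/4$ and $\arctan(iy)=i\operatorname{artanh}y$. Choose $\delta>0$ with $de^{\pm\delta\pi/4}\in(a,b)$. Put $y_0=\tanh(\pi/(2\delta))$, and choose $r\in(y_0,1)$.

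The two functions $\exp(\pm\delta\arctan rz)$ are analytic and nonzero near the closed disk. They have real coefficients, equal $1$ at the origin, and satisfy the modulus bounds required of interior polynomials. Their average is $\cosh(\delta\arctan rz)$, which vanishes at the point $iy_0/r$ inside the disk.

Approximate them uniformly by interior polynomials $f_\pm$ with rational coefficients, of degree at most some $\ell$. By Rouché's theorem, if the approximation is close enough, there are $\tau_0\in(0,1)$ and $\rho>1$ such that $f_\tau$ has a zero $\zeta$ with $|\zeta|\le1/\rho$ whenever $|\tau|\le\tau_0$.

Multiply $T_N(f_\tau)$ on the left by the row vector $(1,\zeta,\dots,\zeta^{N-1})$, whose norm is at least $1$. With indices starting at zero, entry $j$ of the product is
$$\zeta^j\sum_{i=0}^{N-1-j}(f_\tau)_i\,\zeta^i.$$
This vanishes for $j\le N-1-\ell$. The remaining $\ell$ entries are $O(\rho^{-N})$, uniformly for $|\tau|\le\tau_0$. Hence $\sigma_{\min}(T_N(f_\tau))=O(\rho^{-N})$, which proves (G2). $\blacksquare$
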